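# A Short Proof for Cooperative Verification of Agent Interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact inference in a multiagent multiply sectioned Bayesian network (MSBN) relies on every agent interface being a d-sepset. Xiang and Chen gave a message passing method for checking this condition, based on a classification of parent sequences along chains into five types. We prove the method correct directly on any hypertree, without that classification. The proof rests on one observation: an agent contains a set of variables exactly when the agents' shares of the set never shrink along any path toward it. The printed tree algorithm omits one comparison that the authors' chain algorithm makes. Our theorem is for the method with this comparison restored, and a four-agent example shows that it fails otherwise. **keywords:** Bayesian network, MSBN, d-sepset, hypertree, distributed verification.

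## 1 Introduction

Agents that monitor different parts of a large system must often combine uncertain knowledge without handing over their models. MSBNs (Xiang and Lesser, 2000; Xiang, 2002) meet this need by giving each agent one part of a Bayesian network and connecting the agents in a tree. Their inference algorithms assume the *d-sepset condition*: for each shared variable, some agent contains all of its parents. If the parts were built separately, the agents have to establish this together, since none of them sees the whole network.

Xiang and Chen (2002) proposed **VerifyDsepset** for this purpose. Their main result, Theorem 8, asserts that it decides the condition correctly. They reach it in stages. Sequences of shared parents along a chain are sorted into five types, of which one, the *wave*, signals failure (their Theorem 6). The types are encoded by three messages, and trees are handled by joining chains and looking for a wave (their Theorem 7). Private parents are then taken into account. That paper leaves the proofs of these three theorems to an extended version. Longer treatments of the subject are (Xiang, 2002) and (Xiang and Chen, 2004). Their texts were not available to us, so our comparison is with the route just described. We know of no shorter proof than the one below.

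Related ideas are familiar elsewhere. Directing the edges of a tree toward a part that contains a given set is a standard argument for tree-decompositions (Diestel, 2017, Chapter 12). Absorbing one set into another that contains it is a step of the GYO reduction of acyclic hypergraphs (see Brault-Baron, 2014). Lemma 5 below is an elementary fact of this kind, and we claim no novelty for it.

Our contribution is to notice that each test in the method asks whether an agent's public parents all belong to one particular neighbor, and that the messages equal to 1 trace a path to an agent containing every public parent. Correctness then follows from two short lemmas and one paragraph for each direction. We do not classify sequences, treat chains separately, or use any outside result.

One correction is needed. Step 2(c) of Algorithm 2 in (Xiang and Chen, 2002) leaves out a comparison with the upstream interface, although their Algorithm 1 makes it on chains. Taken literally, the step makes their Theorems 7 and 8 false (Section 5.2). With the comparison restored, we prove both theorems for every hypertree DAG union and every permitted choice of root. They keep the numbers 7 and 8 here.

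Sections 2 and 3 set up the problem. Sections 4 to 6 contain the proof, and Section 7 shows that the same argument gives a single-pass variant.

## 2 Overview of hypertrees and d-sepsets

Only the graphical part of an MSBN is needed. Let $G=(V,E)$ be a finite directed graph that is the union of local DAGs $G_u$, one for each of finitely many agents $u$. Each $G_u$ is the subgraph of $G$ induced by a set $V_u$. We say that $u$ *contains* a node or a set of nodes if $V_u$ does.

**Definition 1** *A **hypertree** over $G$ is a tree $\Psi$ on the agents with the running intersection property:*

$$V_u\cap V_w\subseteq V_v\quad\text{whenever $v$ lies on the path from $u$ to $w$.}\tag{RI}$$

*The graph $G$ together with $\Psi$ is a **hypertree DAG union**. For neighbors $u$ and $v$ in $\Psi$, the set $V_u\cap V_v$ is their **interface**.*

A node is *public* if at least two agents contain it, and *private* otherwise. By (RI), an agent containing a public node shares that node with a neighbor. In particular, the public nodes are exactly the nodes of the interfaces. Write $\pi(x)$ for the set of parents of $x$ in $G$.

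**Definition 2** *A public node $x$ is a **d-sepnode** if some agent contains $\pi(x)$. An interface is a **d-sepset** if all its nodes are d-sepnodes. $G$ satisfies the **d-sepset condition** if every interface is a d-sepset.*

## 3 The verification task

The d-sepset condition holds exactly when every public node is a d-sepnode, so the nodes can be checked one at a time. Fix a public node $x$, and let $Q$ be the set of its public parents.

Each operation below selects one agent as the *root*. The *upstream* neighbor of any other agent is its neighbor toward the root. All remaining neighbors are *downstream*. An agent waits for the messages of its downstream neighbors, computes a value, and sends it upstream. The value computed by the root is the *output*.

## 4 Counting private parents

Call an agent an *owner* if it contains a private parent of $x$.

**Algorithm 1 (CollectPrivateParentInfo)** *Each agent computes the sum of the messages it has received, plus 1 if it is an owner.*

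Each owner contributes once, so the output is the number of owners. The first part of the next statement is Proposition 4 of (Xiang and Chen, 2002).

**Proposition 3**

1. *With two or more owners, $x$ is not a d-sepnode.*
2. *With no owner, $x$ is a d-sepnode if and only if some agent contains $Q$.*
3. *With exactly one owner, $x$ is a d-sepnode if and only if that owner contains $Q$.*

Proof: An agent contains $\pi(x)$ exactly when it contains $Q$ and every private parent. Each private parent belongs to its owner and to no other agent. □

## 5 Locating public parents

### 5.1 Deferring to a neighbor

Let $Q_u=Q\cap V_u$ be the share of $Q$ held by agent $u$.

**Definition 4** *Agent $u$ **defers** to its neighbor $v$ if $Q_u\subseteq Q_v$.*

**Lemma 5** *An agent $h$ contains $Q$ if and only if every other agent defers to its neighbor toward $h$.*

Proof: Suppose $Q\subseteq V_h$, and let $v$ be the neighbor of $u$ toward $h$. Then $Q_u\subseteq V_u\cap V_h\subseteq V_v$ by (RI), so $u$ defers to $v$. Conversely, chaining the inclusions along the path from $u$ to $h$ gives $Q_u\subseteq Q_h$ for every $u$, and the sets $Q_u$ cover $Q$. □

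The method compares the parents of $x$ that lie in different interfaces. For neighbors $u$ and $v$, put

$$\pi_{uv}=\pi(x)\cap V_u\cap V_v=Q_u\cap Q_v.$$

The second equality holds because shared nodes are public. As in the original method, agent $u$ takes the sets $\pi_{uv}$ as its input.

**Lemma 6** *Agent $u$ defers to its neighbor $v$ if and only if $\pi_{uv}\supseteq\pi_{uw}$ for every neighbor $w$ of $u$.*

Proof: Each node of $Q_u$ is public, so $u$ shares it with a neighbor. Hence $\bigcup_w\pi_{uw}=Q_u$, and the condition says that $Q_u\cap Q_v\supseteq Q_u$. □

### 5.2 Message passing in a hypertree

**Algorithm 2 (CollectPublicParentInfo)** *Agent $u$ computes its value as follows.*

* *(a) If it received a 0, or at least two 1s, its value is 0.*
* *(b) Otherwise, if it received a 1 from agent $i$, its value is 1 when $\pi_{ui}\supseteq\pi_{uw}$ for every neighbor $w$, and 0 otherwise.*
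* *(c) Otherwise every message it received, if any, is $-1$. If $u$ is the root, its value is $-1$. If $u$ has upstream neighbor $c$, its value is $-1$ when $\pi_{uc}\supseteq\pi_{uw}$ for every neighbor $w$, and 1 otherwise.*

This is Algorithm 2 of (Xiang and Chen, 2002), with one clarification and one correction. The clarification is that the root, having no upstream interface, has nothing to compare in (c). The correction is that $w$ in (b) ranges over all neighbors, whereas the printed step mentions only downstream ones. For an interior agent of a chain rooted at one end, our (b) is exactly case 2 of their Algorithm 1.

To see that the correction is necessary, let $G$ be $a\to x\leftarrow b$, and take the chain of agents $0,1,2,3$ with root $0$ and

$$V_0=V_1=\{a,x\},\qquad V_2=V_3=\{b,x\}.$$

Both parents are public and no agent contains both, so $x$ is not a d-sepnode. Agent 3 sends $-1$, and agent 2 sends 1. Agents 1 and 0 each have only one downstream neighbor, so under the printed step both compute 1, and $x$ is wrongly accepted. Under (b), agent 1 finds that $\pi_{12}=\emptyset$ does not include $\pi_{10}=\{a\}$, and sends 0.

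**Theorem 7** *Run Algorithm 2, as stated above, for a public node $x$ of a hypertree DAG union, with any root. Let $Q$ be the set of public parents of $x$.*

1. *The output is nonzero if and only if some agent contains $Q$.*
2. *The output is $-1$ if and only if the root contains $Q$.*

Proof: By Lemma 6, the test in (b) asks whether $u$ defers to $i$, and the test in (c) asks whether $u$ defers to $c$.

Suppose the output is nonzero. A 0 is always forwarded, so no agent computed 0, and hence none received two 1s. Walk down from the root, moving each time to the sender of the received 1, and stop at the first agent $h$ that received no 1. By (b), each agent on the walk before $h$ defers to the next. Every message entering the walk from outside is $-1$. An agent that sends $-1$ has received only $-1$s and defers upstream. Therefore every agent off the walk defers upstream, which for such an agent is toward $h$. By Lemma 5, $h$ contains $Q$. If the output is $-1$, then the root received no 1, so $h$ is the root.

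Conversely, suppose some agent contains $Q$. Choose such an agent $h$ nearest to the root, and let $L$ be the path from $h$ to the root. By Lemma 5, every other agent defers toward $h$. An agent off $L$ thus defers upstream, and its downstream neighbors are also off $L$. Working inward from the leaves, all these agents send $-1$ by (c). In particular, $h$ receives only $-1$s. If the root contains $Q$, then $h$ is the root and the output is $-1$. Otherwise the upstream neighbor of $h$ does not contain $Q=Q_h$, so $h$ sends 1. Each later agent on $L$ then receives a 1 from the neighbor toward $h$, to which it defers, and $-1$ from its other downstream neighbors. By (b) its value is 1. Hence the output is 1. □

When $x$ has only public parents, $Q=\pi(x)$, and part 1 is Theorem 7 of (Xiang and Chen, 2002).

Agents containing neither $x$ nor a parent of $x$ may be left out. The others form a subtree, by (RI) and because every arc into $x$ lies in some local DAG. This subtree includes every agent containing a node of $Q$, so the proofs apply to it unchanged.

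### 5.3 Relation to public parent sequences

The wave criterion is not needed for the main theorem, but it is easily recovered. Take a chain of agents $0,\dots,m$ in which all parents of $x$ are public. Call an interior index $i$ a *loss* if $\pi_{i-1,i}\not\subseteq\pi_{i,i+1}$, and a *gain* if $\pi_{i-1,i}\not\supseteq\pi_{i,i+1}$. A wave, in the sense of Xiang and Chen, is a loss followed at a later index by a gain.

By Lemma 6, a loss at $i$ means that $i$ does not defer to $i+1$, and a gain means that $i$ does not defer to $i-1$. The same lemma shows that each end agent defers to its only neighbor. By Lemma 5, agent $h$ contains $\pi(x)$ exactly when there is no loss before $h$ and no gain after $h$. A wave rules out every $h$. If there is no wave, take $h$ to be the first loss, or $m$ if there is none. Thus $x$ is a d-sepnode if and only if there is no wave.

## 6 Verification with both kinds of parents

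**Algorithm 3 (VerifyDsepset)** *For each public node $x$, count the owners by Algorithm 1.*

1. *With two or more owners, reject $x$.*
2. *With no owner, run Algorithm 2 with any root, and accept $x$ exactly when the output is nonzero.*
3. *With one owner, run Algorithm 2 with that owner as the root, and accept $x$ exactly when the output is $-1$.*

*Accept $G$ exactly when every public node is accepted.*

**Theorem 8** *For every hypertree DAG union $G$, VerifyDsepset, using Algorithm 2 as stated above, accepts $G$ if and only if $G$ satisfies the d-sepset condition.*

Proof: Each operation terminates, since the hypertree is finite. The three cases of the algorithm are those of Proposition 3. Rejection is correct in the first. In the second and third, parts 1 and 2 of Theorem 7, respectively, show that the algorithm tests exactly the condition given by Proposition 3. So a public node is accepted if and only if it is a d-sepnode. □

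## 7 Complexity

With $n$ agents, VerifyDsepset makes at most two passes for each public node, each with at most $n-1$ messages. The restored comparison costs at most one additional set comparison per agent in a pass, so it does not change the order of the running time.

The proof also shows that a single pass suffices, among the agents containing $x$ alone. By (RI), these agents form a subtree $\Psi_x$. Each of them can read $\pi(x)\cap V_u$ from its own DAG.

**Corollary 9** *Let $x$ be any public node of a hypertree DAG union. Run Algorithm 2 on $\Psi_x$ with any root, replacing the test in (b) by $\pi(x)\cap V_u\subseteq V_u\cap V_i$ and the test in (c) by $\pi(x)\cap V_u\subseteq V_u\cap V_c$. The output is nonzero if and only if $x$ is a d-sepnode.*

Proof: Use $\pi(x)$ in place of $Q$ in Definition 4. Every arc into $x$ lies in some local DAG, so the agents of $\Psi_x$ cover $\pi(x)$, and the proof of Lemma 5 applies on $\Psi_x$. The new tests are deference tests by definition, so Lemma 6 is not needed. The proof of Theorem 7 now shows that the output is nonzero exactly when an agent of $\Psi_x$ contains $\pi(x)$.

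Suppose an agent $h$ outside $\Psi_x$ contains $\pi(x)$. The agent of $\Psi_x$ nearest to $h$ lies on the path from $h$ to every agent of $\Psi_x$. By (RI), it contains every parent of $x$ as well. □

## 8 Conclusion

With its missing comparison restored, the method of Xiang and Chen decides the d-sepset condition on every hypertree DAG union. Its tests are inclusions between the shares of neighboring agents, and a run of Algorithm 2 has nonzero output exactly when such inclusions lead from all agents to a single one. Proving this takes only the running intersection property and the transitivity of inclusion. The same argument allows private and public parents to be checked together in one pass of three-valued messages.
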